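# When Randomization Helps in Multiclass Adversarial Classification: A Proof by One Averaging Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** With three or more classes, a randomized classifier can be more robust to adversarial perturbations than every deterministic one. Gnecco Heredia et al. (2025) identified the finite supports on which this can happen: those with a non-conformal conflict hypergraph or an imperfect conflict graph. Their proof treats the two conditions separately and imports the polyhedral characterization of perfect graphs. We give a direct proof in which one averaging step, applied to a shortest counterexample, handles both conditions and both implications. It needs no polyhedral theory, no linear programming duality and no separate replication lemma. We also give a short, self-contained proof of their second theorem, that the gain can approach $1/2$ on conformal supports.

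## 1 INTRODUCTION

Small perturbations of an input can change the prediction of a trained classifier (Szegedy et al., 2014). One proposed defense is to draw the prediction at random after the attacker has chosen the perturbation. With two classes and unrestricted classifiers, this does not lower the optimal adversarial risk (Gnecco Heredia et al., 2023). With three classes it can (García Trillos et al., 2023; Dai et al., 2023).

Gnecco Heredia et al. (2025) explained this difference. Their main theorem says that a finite labeled set supports a distribution on which randomization helps exactly when its conflict hypergraph is not conformal or its conflict graph is not perfect. To prove it, they compare packing problems on three hypergraphs and split the gain into two terms. A lemma on conformality controls the first term. For the second they cite the polyhedral theorem of Lovász (1972), Fulkerson (1972) and Chvátal (1975), as stated by Chudnovsky et al. (2003). This suggests the following question:

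**Can a single elementary argument account for every support on which randomization helps?**

We show that it can. The contributions are the following.

**Contribution 1: The characterization from one lemma.** We replace distributions by lists of points with repetitions, and take a shortest list on which packing and covering disagree. One explicit average of packings shows both that randomization helps on this list and that the list has no repetitions. The characterization follows from these two facts (Section 4). The strong perfect graph theorem is cited only to reword "imperfect" as "containing an odd hole or anti-hole". We also explain why that rewording is as hard as the cited theorem.

**Contribution 2: A direct construction with gain close to 1/2.** The second theorem of Gnecco Heredia et al. (2025) rests on an iterated Ramsey construction, two embedding lemmas and a bound on the chromatic number of triangle-free graphs. We use one graph on a grid and one embedding for all $\ell_p$ norms (Section 5). The bound on the number of classes improves from $O(\sqrt{n/\log n})$ to $\log_2 n$, where $n$ is the size of the support.

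Complete proofs are in Appendices A–C.

## 2 PRELIMINARIES

**Notations.** Write $[K]=\{1,\dots,K\}$, let $\Delta^K$ be the set of probability vectors on $[K]$, and let $\mathbf 1_A$ be the indicator vector of a set $A$. Fix $\mathcal X\subseteq\mathbb R^d$, $\mathcal Y=[K]$, $p\in[1,\infty]$ and $\epsilon>0$. Put $B(x)=\{z\in\mathcal X:\|z-x\|_p\le\epsilon\}$. All distributions have finite support.

**Adversarial classification.** A *randomized classifier* is a map $f:\mathcal X\to\Delta^K$. It is *deterministic* if all its values are $0/1$ vectors. Its *score* at a labeled point is the probability of a correct answer under the worst perturbation:
$$s_f(x,y)=\inf_{z\in B(x)}f(z)_y\in[0,1].$$
Its adversarial risk on a distribution $\mu$ is $1-\mathbb E_\mu[s_f]$.

**Randomization gap.** The optimal deterministic risk minus the optimal randomized risk is
$$\mathrm{rg}(\mu,\epsilon)=\sup_{f\text{ randomized}}\mathbb E_\mu[s_f]-\sup_{f\text{ deterministic}}\mathbb E_\mu[s_f].$$
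Replacing $\mu$ by $\nu$ changes every expectation by at most $\|\mu-\nu\|_1$, so
$$|\mathrm{rg}(\mu,\epsilon)-\mathrm{rg}(\nu,\epsilon)|\le 2\|\mu-\nu\|_1.\tag{1}$$

## 3 COMPUTING THE GAP OF A SAMPLE

A *sample* from $S\subseteq\mathcal X\times\mathcal Y$ is a finite list $L=((x_i,y_i))_{i\in V}$ of points of $S$, with repetitions allowed. We call the indices $i\in V$ its *entries*, and write $L-A$ for the sample obtained by deleting the entries in $A$. A finite set of points is a sample without repetitions. The empirical distribution of a nonempty sample is denoted $\mu_L$. Every distribution with rational masses has this form.

### 3.1 Conflicts between entries

**Definition 3.1** (after Dai et al., 2023)**.** A nonempty set $e$ of entries is a *hyperedge* if its entries have pairwise distinct labels and $\bigcap_{i\in e}B(x_i)\neq\emptyset$. The hyperedges form the *conflict hypergraph* $H_L$. Those of size two are the edges of the *conflict graph* $G_L$.

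Every singleton is a hyperedge, and every hyperedge is a clique of $G_L$. Two entries carrying the same labeled point are non-adjacent and have the same neighbors. The hyperedges of $L-A$ are the hyperedges of $L$ that avoid $A$.

### 3.2 Packings and covers

A *packing* is an independent set of $G_L$, or equivalently a set that meets each hyperedge at most once. A *fractional packing* is a vector $q\in[0,1]^V$ with $\sum_{i\in e}q_i\le1$ for every hyperedge $e$. The $0/1$ fractional packings are thus the indicators of packings. We use three numbers, all equal to zero for the empty sample:

- $\alpha(L)$ is the largest size of a packing.
- $\alpha^*(L)$ is the largest total $\sum_i q_i$ of a fractional packing.
- $\theta(L)$ is the least number of hyperedges that cover all entries.

Taking the indicator of a packing, and summing the constraints over a cover, gives
$$\alpha(L)\le\alpha^*(L)\le\theta(L).\tag{2}$$

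The link between packings and classifiers is known (Feige et al., 2018; Dai et al., 2023; Gnecco Heredia et al., 2025). Appendix A proves the form we need.

**Lemma 3.1.** *For every nonempty sample $L$,*
$$\mathrm{rg}(\mu_L,\epsilon)=\frac{\alpha^*(L)-\alpha(L)}{|L|}.$$

## 4 LINK BETWEEN DEFICIENT SAMPLES AND THE RANDOMIZATION GAP

**Conformal hypergraphs and perfect graphs.** The hypergraph $H_S$ is *conformal* if every nonempty clique of $G_S$ is a hyperedge. A graph is *perfect* if, in each induced subgraph, the least number of cliques covering the vertices equals the largest size of an independent set.

Gnecco Heredia et al. (2025) describe perfect graphs by forbidden subgraphs. An *odd hole* is an induced cycle of odd length at least five, and an *odd anti-hole* is an induced subgraph whose complement is such a cycle. The two descriptions agree by the strong perfect graph theorem (Chudnovsky et al., 2006): *a graph has no odd hole and no odd anti-hole if and only if each induced subgraph has chromatic number equal to its clique number.* One applies this to the complement, which exchanges holes with anti-holes and colorings with clique covers.

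### 4.1 The averaging lemma

Call a sample *deficient* if $\alpha(L)<\theta(L)$. By (2) and Lemma 3.1, a sample with a positive gap is deficient. The next lemma gives a converse for shortest samples.

**Lemma 4.1.** *If $L$ is a shortest deficient sample from $S$, then $\alpha^*(L)>\alpha(L)$ and $L$ has no repetitions.*

**Proof technique.** Fix an entry $v$. By minimality, each of the $r$ hyperedges through $v$ is avoided by some largest packing. The average of these $r$ packings leaves room for an extra mass $1/r$ at $v$, which gives $\alpha^*>\alpha$. The same vector vanishes on any other copy of $v$, so such a copy could be deleted. The full proof is in Appendix B.1.

**Illustration.** Suppose that the conflict graph is the cycle $1,2,3,4,5$, and take $v=1$. The hyperedges $\{1\},\{1,2\},\{1,5\}$ are avoided by the packings $\{2,5\},\{3,5\},\{2,4\}$, respectively. Averaging and adding $1/3$ at $v$ gives the fractional packing $(1,2,1,1,2)/3$, whose total $7/3$ exceeds $\alpha=2$.

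### 4.2 Supports that admit a positive gap

**Theorem 4.1.** *Let $S\subseteq\mathcal X\times\mathcal Y$ be finite and nonempty. The following are equivalent.*

- *(i) Some distribution $\mu$ with support exactly $S$ has $\mathrm{rg}(\mu,\epsilon)>0$.*
- *(ii) The uniform distribution on some nonempty subset of $S$ has a positive gap.*
- *(iii) Some subset of $S$ is deficient.*
- *(iv) The hypergraph $H_S$ is not conformal, or the graph $G_S$ is not perfect (that is, it contains an odd hole or an odd anti-hole).*

The equivalence of (i) and (iv) is the main theorem of Gnecco Heredia et al. (2025, Section 4). Condition (iii) explains why its two cases need no separate treatment: a clique that is not a hyperedge is just a deficient set with $\alpha=1$. The proof is in Appendix B.2.

**The role of the strong perfect graph theorem.** Only the parenthesis in (iv) uses this theorem, and no proof of that wording can avoid its difficulty. Indeed, by Lemma 5.2 below, every graph on at least three vertices is a conflict graph for the $\ell_\infty$ norm. The corresponding hypergraph is conformal, because axis-parallel cubes that meet pairwise have a common point. Hence the version of Theorem 4.1 with holes and anti-holes, together with the version with clique covers that we prove from scratch, implies the strong perfect graph theorem.

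## 5 A GRID BRINGS THE GAP ARBITRARILY CLOSE TO 1/2

If $G_S$ has no triangle, then $H_S$ is conformal and the constant vector $1/2$ is a fractional packing. It therefore suffices to realize a triangle-free graph that has few colors and only small independent sets.

### 5.1 The graph

Let $K,m\ge2$ be integers, and let $b_1,\dots,b_K$ be the canonical basis of $\mathbb R^K$. The graph $\Gamma_{K,m}$ has the $n=Km^K$ vertices $(u,k)\in[m]^K\times[K]$. Its edges are the pairs
$$\{(u,j),\ (u+tb_k,\,k)\}\qquad\text{with } j<k \text{ and } t>0.$$
Giving $(u,k)$ the color $k$ is a proper coloring.

This adapts the superline construction of Codenotti et al. (2000) and Kostochka et al. (2010) to the points and axis-parallel lines of a grid. The count behind the next lemma also comes from that construction. The benefit of the grid is that its directions provide the class labels.

**Lemma 5.1.** *The graph $\Gamma_{K,m}$ is triangle-free, and each of its independent sets has at most $(1/K+1/m)\,n$ vertices.*

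### 5.2 The distribution

The embedding is a signed variant of the incidence vectors that Gnecco Heredia et al. (2025) use for finite $p$. With signs, no degree correction and no separate construction for $p=\infty$ are needed.

**Lemma 5.2.** *Let $G$ be a graph on $n\ge3$ vertices, properly colored by $[K]$, and let $\mathcal X=\mathbb R^d$ with $d=\binom n2$. For every $p\in[1,\infty]$ and $\epsilon>0$, $G$ is the conflict graph of a set of $n$ points of $\mathcal X\times[K]$.*

**Theorem 5.1.** *Fix $p\in[1,\infty]$, $\epsilon>0$ and positive integers $K,m$ with $1/K+1/m<1/2$. For some $d$, there is a uniform distribution $\mu$ on $n=Km^K$ points of $\mathbb R^d\times[K]$ such that*
$$\mathrm{rg}(\mu,\epsilon)\ge\frac12-\frac1K-\frac1m.$$
*Its conflict hypergraph is conformal. Its conflict graph is not perfect and contains an odd hole.*

Given $\delta>0$, take $K=m\ge\max\{5,2/\delta\}$. The gap is then at least $1/2-\delta$, and $K\le\log_2n=O(\sqrt{n/\log n})$. This recovers the full theorem of Gnecco Heredia et al. (2025, Section 5). The proofs, in Appendix C, use no outside result.

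## 6 DISCUSSIONS & RELATED WORK

The shortest earlier route to the characterization that we know has four steps after the reduction to packings:

1. Prove that replicating a vertex preserves perfection.
2. Color a replicated graph to write each rational vector satisfying the clique constraints as a mixture of packings.
3. Prove the converse by a polyhedral or duality argument.
4. Treat non-conformal hypergraphs separately.

Knuth (1994, Section 31) gives a compact account of the first three steps, and Trotignon (2013, Section 2) gives a short proof of the first. Gnecco Heredia et al. (2025) cite the outcome of the first three and prove the fourth. Here all four are replaced by the single vector in the proof of Lemma 4.1.

**Closely related work.** The combinatorial content of Theorem 4.1 is classical. It belongs to the theory of normal hypergraphs and perfect matrices (Lovász, 1972; Fulkerson, 1972; Padberg, 1974; Chvátal, 1975). Our proof borrows from that theory too. Encoding weights by repeated vertices goes back to Lovász and Fulkerson. Choosing largest independent sets that avoid given cliques of a minimal counterexample, and counting over them, is familiar from proofs of the perfect graph theorem (Lovász, 1972; Gasparian, 1996). The step we have not found in the literature is to average only over the hyperedges through one entry and then add mass at that entry. This lets one vector both certify the gap and exclude repetitions.

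Zhang et al. (2026) extend the packing formulas to countable supports and prove that $\mathrm{rg}\le1/2-1/K$ for $K\ge2$. For $K\ge3$ they attain this bound on a non-conformal example. Letting $m\to\infty$ in Theorem 5.1 shows that it cannot be improved on conformal supports either, for any $K\geq 3$ and any $\ell_p$ norm.

**Open problems.** Theorem 4.1 concerns supports, and gives no efficient test for whether a prescribed distribution has a positive gap. The dimension in Theorem 5.1 is large. We do not know the supremum of the gap as a function of both $d$ and $K$.

## A SUPPLEMENTARY MATERIAL FOR SECTION 3: COMPUTING THE GAP OF A SAMPLE

The argument below is that of Feige et al. (2018) and Dai et al. (2023). It is unaffected by repetitions.

*Proof of Lemma 3.1.* Let $f$ be a classifier, and let $z$ lie in all the balls of a hyperedge $e$. Since the labels in $e$ are distinct,
$$\sum_{i\in e}s_f(x_i,y_i)\le\sum_{i\in e}f(z)_{y_i}\le1.$$
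So the scores form a fractional packing, which is $0/1$ if $f$ is deterministic.

Conversely, let $q$ be a fractional packing. At $z\in\mathcal X$, give each label $y$ the mass
$$\max\{q_i: y_i=y,\ z\in B(x_i)\},\qquad\text{with }\max\emptyset=0.$$
Choosing one maximizing entry for each label that has one gives a hyperedge or the empty set. The masses therefore sum to at most one, and we add the remainder to label $1$. The resulting classifier scores at least $q_i$ at each entry $i$. It is Borel measurable, and it is deterministic if $q$ is $0/1$.

The best total score on $L$ is thus $\alpha^*(L)$ for randomized classifiers and $\alpha(L)$ for deterministic ones. Divide by $|L|$. ∎

## B SUPPLEMENTARY MATERIAL FOR SECTION 4: LINK BETWEEN DEFICIENT SAMPLES AND THE RANDOMIZATION GAP

### B.1 Proof of Lemma 4.1

*Proof.* Let $L$ be a shortest deficient sample from $S$. It is nonempty. Put $a=\alpha(L)$, fix any entry $v$, and let $e_1,\dots,e_r$ be the hyperedges containing $v$. One of them is $\{v\}$, so $r\ge1$.

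Each $L-e_j$ is shorter than $L$, hence not deficient, and
$$\alpha(L-e_j)=\theta(L-e_j)\ge\theta(L)-1\ge a.$$
So $L$ has a packing $A_j$ of size $a$ that avoids $e_j$. Define
$$q=\frac1r\left(\mathbf 1_{\{v\}}+\mathbf 1_{A_1}+\dots+\mathbf 1_{A_r}\right).$$
A hyperedge meets each of the $r+1$ sets $\{v\},A_1,\dots,A_r$ at most once. It also misses one of them: either it misses $\{v\}$, or it is some $e_j$ and misses $A_j$. Hence $q$ is a fractional packing. Its total is $a+1/r$, so $\alpha^*(L)>\alpha(L)$.

Suppose that another entry $v'$ carries the same labeled point as $v$. No $A_j$ contains $v'$, since otherwise $A_j\cup\{v\}$ would be a packing of size $a+1$. Thus $q_{v'}=0$, and $q$ restricts to a fractional packing of $L'=L-\{v'\}$ with the same total. By (2),
$$\theta(L')\ge a+1/r>\alpha(L'),$$
which contradicts the minimality of $L$. As $v$ was arbitrary, $L$ has no repetitions. ∎

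### B.2 Proof of Theorem 4.1

*Proof.* **Each of (i) and (iii) implies (ii).** In either case some sample from $S$ is deficient. For (iii) this is immediate. For (i), use (1) to perturb $\mu$ to a distribution on $S$ with rational masses and a positive gap. This distribution is $\mu_L$ for a sample $L$, which is deficient by Lemma 3.1 and (2).

Now take a shortest deficient sample from $S$. By Lemma 4.1 it is a subset $T\subseteq S$ with $\alpha^*(T)>\alpha(T)$. Lemma 3.1 gives (ii).

**Condition (ii) implies (i) and (iii).** Suppose that $T\subseteq S$ and $\mathrm{rg}(\mu_T,\epsilon)>0$. Then $T$ is deficient by Lemma 3.1 and (2). For small $t>0$, the distribution $(1-t)\mu_T+t\mu_S$ has support exactly $S$, and its gap is positive by (1).

**Conditions (iii) and (iv) are equivalent.** If $H_S$ is not conformal, a nonempty clique $T$ that is not a hyperedge has $\alpha(T)=1<\theta(T)$, so both conditions hold. If $H_S$ is conformal, its hyperedges are exactly the nonempty cliques of $G_S$. Then $\theta(T)$ is the clique cover number of the subgraph induced by $T$, and (iii) says precisely that $G_S$ is not perfect. ∎

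## C SUPPLEMENTARY MATERIAL FOR SECTION 5: A GRID BRINGS THE GAP ARBITRARILY CLOSE TO 1/2

### C.1 Proof of Lemma 5.1

*Proof.* A triangle would have vertices $(u,i),(v,j),(w,k)$ with $i<j<k$. Both $w-u$ and $w-v$ would be multiples of $b_k$, and so would $v-u$. But $v-u$ is a nonzero multiple of $b_j$, a contradiction.

Let $A$ be independent. Call $(u,k)\in A$ *lowest* if $A$ contains no $(u,j)$ with $j<k$. Call it *last* if $A$ contains no $(u+tb_k,k)$ with $t>0$. Every member of $A$ is lowest or last, because two such vertices $(u,j)$ and $(u+tb_k,k)$ would be adjacent.

There is at most one lowest member per grid point. For each $k$, there is at most one last member of color $k$ on each of the $m^{K-1}$ grid lines in direction $b_k$. Hence
$$|A|\le m^K+Km^{K-1}=(1/K+1/m)\,n.\qquad∎$$

### C.2 Proof of Lemma 5.2

*Proof.* Number the vertices $1,\dots,n$, and use one coordinate for each pair $i<j$. In that coordinate, $x_i$ equals $1$, while $x_j$ equals $1$ if $\{i,j\}$ is an edge and $-1$ if it is not. All other points equal $0$ there.

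The vector $x_i-x_j$ equals $\pm1$ in the $2n-4$ coordinates whose pair contains exactly one of $i,j$. In the coordinate of the pair $i<j$, it equals $0$ for an edge and $2$ for a non-edge. It vanishes elsewhere. Adjacent vertices are therefore at distance $\rho=(2n-4)^{1/p}$, read as $1$ when $p=\infty$, and non-adjacent vertices are strictly farther apart.

Scale all points by $2\epsilon/\rho$. Two closed $\epsilon$-balls in $\mathbb R^d$ meet exactly when their centers are within distance $2\epsilon$, so the balls of $i$ and $j$ meet exactly when $\{i,j\}$ is an edge. Label each point by its color. Adjacent vertices have different colors, so the conflict graph is $G$. ∎

### C.3 Proof of Theorem 5.1

*Proof.* Apply Lemma 5.2 to $\Gamma_{K,m}$, and let $\mu$ be uniform on the resulting set $S$. By Lemma 5.1, the only nonempty cliques are vertices and edges. Hence $H_S$ is conformal and the constant vector $1/2$ is a fractional packing. Lemmas 3.1 and 5.1 give
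$$\mathrm{rg}(\mu,\epsilon)=\frac{\alpha^*(S)-\alpha(S)}{n}\ge\frac12-\frac1K-\frac1m.$$

Finally, $\alpha(S)<n/2$, while a cover needs at least $n/2$ cliques, so $G_S$ is not perfect. The same inequality shows that $G_S$ is not bipartite. A shortest odd cycle in $G_S$ has no chord and is not a triangle, so it is an odd hole. ∎
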